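\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}

\title{Global Identifiability of Structural Singular Vector\\
Autoregressive Models with Few Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We consider structural vector autoregressive models with $n$ variables,
$q<n$ shocks, and affine restrictions on both the contemporaneous
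coefficients $A_0$ and the shock loadings $B$. We give a necessary and
sufficient condition, valid at every parameter value, for the innovation
covariance matrix to determine $(A_0,B)$ up to the signs of the shocks. For
rational data and fixed $q$, it can be decided in randomized polynomial time.
The exponent $O(q^2)$ is optimal under the randomized exponential time
hypothesis. If restrictions link only equations within groups of size at most
$b$, the maximal number of isolated observationally equivalent points, over all
$n$, lies between $2^q(bq/6)^N$ and $2^q(4bq)^N$, where $N=q(q-1)/2$. Under
exclusion restrictions with a unit diagonal in $A_0$, global identifiability up
to signs is a generic property of every pattern if and only if $q\le3$, and it
then reduces to explicit rank conditions. The global criterion also covers
affine restrictions on the lag coefficients if the Yule-Walker equations have a
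unique solution. Otherwise it yields a sufficient condition.

\textbf{Keywords:} Stochastic singularity, structural vector autoregressive
models, global identifiability, AB-model

\textbf{JEL classification:} C32, C50

\section{Introduction}

Macroeconomic models often explain many variables by few shocks. In dynamic
factor models, the static factors follow a vector autoregression (VAR) whose
innovation covariance matrix has small rank \citep{FGLR09}. Dynamic stochastic
general equilibrium (DSGE) models typically have fewer shocks than observables
\citep{RM07}. Both lead to singular structural VAR (SVAR) models. We ask when
their parameters are globally identified.

\citet{FB21} study the singular AB-model, in which affine restrictions are
placed on the contemporaneous coefficients $A_0$ and on the loadings $B$. Their
Proposition~1 gives a rank condition for $(A_0,B)$. Like the conditions of
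\citet{AG97} and \citet{Luc06} for the regular AB-model, it comes from a
Jacobian matrix and is local. Section~\ref{sec:ill} shows that it is not
sufficient for global identifiability and not necessary for local
identifiability.

The global theory of \citet{RWZ10} and its refinements \citep{Koc13,BK21}
concerns regular models in which the reduced form and an orthogonal matrix
determine all parameters, and in which the restrictions are linear in that
matrix. In such a setting, \citet{BK20} bound the number of isolated
observationally equivalent points by $2^{n(n+1)/2}$. In the AB-model, however,
$A_0$ is a further unknown and the restrictions are bilinear. Gr\"obner bases
can decide global identifiability in general polynomial models \citep{KK23}, but
their worst-case cost is doubly exponential. For linear structural equation
models, \citet{DZBL24} decide identifiability at a given covariance matrix in
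polynomial space and show that this problem is coNP-hard.

We show that in the singular AB-model the difficulty is governed by the number
$q$ of shocks rather than by the number $n$ of variables. Write $N=q(q-1)/2$.

First, Proposition~\ref{prop:main} replaces the rank condition by necessary and
sufficient conditions for consistency of the restrictions, for global
identifiability up to signs, and for local identifiability of $(A_0,B)$. They
hold for arbitrary affine restrictions and need no regularity assumption. For
rational input of length $L$, a randomized algorithm decides them in
$L^{O(q^2)}$ steps. By Proposition~\ref{prop:eth}, the order of this exponent is
optimal for the global question under the randomized exponential time
hypothesis.

Second, Proposition~\ref{prop:count} determines how badly global identifiability
can fail. If restrictions link only equations within groups of size at most $b$,
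the maximal number of isolated equivalent points is $2^q(\lambda bq)^N$ with
$1/6\le\lambda\le4$. In particular, under restrictions imposed equation by
equation, this number is bounded independently of $n$.

Third, Proposition~\ref{prop:three} treats exclusion restrictions with a unit
diagonal in $A_0$. For $q\le3$ it gives explicit rank conditions that are
necessary and sufficient for global identifiability up to signs. For each
pattern they hold almost everywhere or almost nowhere. For every $q\ge4$ there
is a pattern for which this dichotomy fails.

Section~2 sets up the model. Section~3 reduces observational equivalence to a
problem on the orthogonal group. Section~4 states the results, first for the
noise parameters and then for the system parameters. Section~5 concludes, and
the Appendix contains the proofs.

We write $A'$, $A^+$ and $\|A\|$ for the transpose, the Moore-Penrose inverse
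and the Frobenius norm of $A$. The unit vectors are $e_j$. The group of
orthogonal $q\times q$ matrices is $O(q)$, and $\cD$ is its subgroup of diagonal
matrices. For $Q\in O(q)$, the $j$-th column is $Q_j$ and the first $k$ columns
form $Q_{[k]}$. An empty sum is zero.

\section{Model}

The model is
\begin{equation}\label{eq:model}
A_0y_t=A_+x_{t-1}+B\varepsilon_t,\qquad
x_{t-1}=(y_{t-1}',\dots,y_{t-p}')',\quad A_+=(A_1,\dots,A_p).
\end{equation}
Here $y_t\in\R^n$, the shocks $\varepsilon_t\in\R^q$ are white noise with
covariance $I_q$, the matrix $B$ has rank $q$, and $2\le q<n$. We assume
stability, i.e.\ $\det(A_0-A_1z-\dots-A_pz^p)\ne0$ for $|z|\le1$. In particular,
$A_0$ is invertible. The innovation covariance matrix
$\Sigma=A_0^{-1}BB'(A_0')^{-1}$ has rank $q$.

The noise parameters are subject to
\begin{equation}\label{eq:restr}
C\vecop(A_0,B)=C_1\vecop(A_0)+C_2\vecop(B)=c .
\end{equation}
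Unlike \citet{FB21}, we allow a single restriction to involve both $A_0$ and
$B$. The restrictions have \emph{width} $b$ if the $n$ equations of
\eqref{eq:model} can be partitioned into groups of at most $b$ equations such
that each restriction involves coefficients from one group only. Width $n$ is
always possible. \emph{Exclusion restrictions} set the diagonal of $A_0$ to one
and some other entries of $(A_0,B)$ to zero. They have width one.

Following \citet{Rot71}, we call parameters observationally equivalent if they
imply the same observable characteristics, here the second moments of $(y_t)$.
Until Section~\ref{sec:system}, $A_+$ is unrestricted and we study the set
\[
\cI=\bigl\{(\tilde A,\tilde B):\ \det\tilde A\ne0,\ \
C\vecop(\tilde A,\tilde B)=c,\ \
\tilde A^{-1}\tilde B\tilde B'(\tilde A')^{-1}=\Sigma\bigr\}.
\]
The restrictions are \emph{consistent} with $\Sigma$ if $\cI\ne\emptyset$. A
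point $(A_0,B)\in\cI$ is \emph{locally identified} if it is isolated in $\cI$.
It is \emph{globally identified up to signs} if $\cI$ is contained in its
\emph{sign class} $\{(A_0,BD):D\in\cD\}$.

Put $P=A_0^{-1}B$. A perturbation $(X,Y)$ of $(A_0,B)$ changes $P$ to first
order by $\dot P=A_0^{-1}(Y-XP)$. We have $\dot PP'+P\dot P'=0$ if and only if
$\dot P=PK$ with $K$ skew-symmetric. The rank condition of
\citet[Proposition~1]{FB21} is therefore equivalent to
\begin{equation}\tag{R}\label{eq:R}
C\vecop(X,\,XP+BK)=0\ \text{ and }\ K=-K'\quad\Longrightarrow\quad X=0,\ K=0 .
\end{equation}

\section{Observational Equivalence and the Reduced Form}\label{sec:reduced}

Let $\Gamma_p=\mathbb{E}(x_{t-1}x_{t-1}')$ and
$\gamma_p=\mathbb{E}(y_tx_{t-1}')$. The second moments determine $\Sigma$ and
the solution set of the Yule-Walker equations, although $\Gamma_p$ may be
singular \citep{ADCF12}. Two solutions of these equations give almost surely the
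same prediction of $y_t$ from $x_{t-1}$. Hence a stable parameter
$(\tilde A,\tilde A_+,\tilde B)$ is observationally equivalent to $(A_0,A_+,B)$
if and only if
\begin{equation}\label{eq:yw}
\tilde A_+\Gamma_p=\tilde A\gamma_p\quad\text{and}\quad
\tilde A^{-1}\tilde B\tilde B'(\tilde A')^{-1}=\Sigma .
\end{equation}

Fix $P\in\R^{n\times q}$ with $PP'=\Sigma$. The second equation says that
$\tilde B=\tilde APQ$ for some $Q\in O(q)$. Once $Q$ is given, the restrictions
are linear in $\tilde A$, with coefficient matrix
\[
M(Q)=C_1+C_2\bigl((PQ)'\otimes I_n\bigr).
\]
We eliminate $\tilde A$ as follows. For $0\le\rho\le n^2$, let $\sigma_\rho(Q)$
be the sum of the squared minors of order $\rho$ of $M=M(Q)$, with $\sigma_0=1$.
Let $\tau_\rho(Q)$ be the sum of the squared minors of order $\rho+1$ of
$(M,c)$. For $V\in\R^{n\times n}$, define the $n\times n$ matrix $F_\rho(Q,V)$
by
\[
\vecop F_\rho=\sigma_\rho\vecop V+
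\sum_{k=0}^{\rho-1}(-1)^k\sigma_{\rho-1-k}\,(M'M)^kM'\,(c-M\vecop V).
\]
This is based on the formula of \citet{Dec65} for the Moore-Penrose inverse. All
these objects are polynomials in $(Q,V)$.

\begin{lem}\label{lem:elim}
(a) We have $(\tilde A,\tilde B)\in\cI$ if and only if $\tilde A$ is invertible
and there is a $Q\in O(q)$ with $\tilde B=\tilde APQ$ and
$M(Q)\vecop\tilde A=c$. This matrix $Q$, called the \emph{rotation} of
$(\tilde A,\tilde B)$, is unique and depends continuously on
$(\tilde A,\tilde B)$.

(b) We have $\tau_\rho(Q)=0\ne\sigma_\rho(Q)$ if and only if $\rk M(Q)=\rho$ and
$M(Q)\vecop\tilde A=c$ is solvable. The solutions are then exactly the matrices
$F_\rho(Q,V)/\sigma_\rho(Q)$, $V\in\R^{n\times n}$.
\end{lem}

\section{Identification by Structural Restrictions}

\subsection{Affine Restrictions on the Noise Parameters}

Define
\[
g_\rho(Q,V)=\sigma_\rho\det F_\rho,\qquad
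d_\rho(Q,V)=\|F_\rho-\sigma_\rho A_0\|^2+\sum_{j\ne k}Q_{jk}^2 .
\]
The first polynomial detects invertibility. The second detects whether a
solution lies outside the sign class of $(A_0,B)$.

\begin{prop}\label{prop:main}
Let the affine restrictions \eqref{eq:restr} be arbitrary. In (ii) and (iii),
let $(A_0,B)\in\cI$ and take $P=A_0^{-1}B$.
\begin{enumerate}
\item[(i)] The restrictions are consistent with $\Sigma$ if and only if
$\tau_\rho(Q)=0\ne g_\rho(Q,V)$ for some $\rho$, some $V$ and some $Q\in O(q)$.
\item[(ii)] $(A_0,B)$ is globally identified up to signs if and only if, for all
$\rho$ and $V$,
\[
g_\rho(Q,V)\,d_\rho(Q,V)=0\quad\text{for all }Q\in O(q)\text{ with }\tau_\rho(Q)=0 .
\]
\item[(iii)] $(A_0,B)$ is locally identified if and only if $M(I_q)$ has full
column rank and $I_q$ is an isolated zero of $\tau_{n^2}$ on $O(q)$.
\item[(iv)] In each of (i) and (ii), it suffices to consider a single $V$, which
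may be any point outside the zero set of a certain nonzero polynomial of degree
at most $n+2$.
\item[(v)] Suppose that the input, $(C,c,\Sigma)$ in (i) and $(C,c,A_0,B)$ in
(ii) and (iii), is rational of binary length $L$. Then each of the three
questions can be decided with $L^{O(q^2)}$ bit operations. The algorithm is
deterministic for (iii). For (i) and (ii) it is randomized, with one-sided error
of probability at most $1/2$.
\end{enumerate}
\end{prop}

\begin{rem}
After $V$ has been drawn, the only unknown is a $q\times q$ matrix, however many
entries of $A_0$ and $B$ are free. Randomization is needed only to find an
invertible matrix in an affine space of solutions. Repeating the draw reduces
the error probability geometrically.
\end{rem}

\begin{rem}
To test uniqueness without allowing sign changes, replace the last sum in
$d_\rho$ by $\|Q-I_q\|^2$. Sign restrictions on the impact responses $PQ$ can be
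added as linear inequalities in $Q$. The proof is the same.
\end{rem}

The exponent in (v) cannot be lowered substantially, even at points that satisfy
the rank condition.

\begin{prop}\label{prop:eth}
Suppose that an algorithm decides global identifiability up to signs in time
$f(q)L^{o(q^2)}$, with $f$ computable. Then one can decide whether a graph on
$h$ vertices has a clique of size $\kappa$ in time
$\tilde f(\kappa)h^{o(\kappa)}$, with $\tilde f$ computable. This holds even if
the algorithm only handles instances in which \eqref{eq:R} holds, the
restrictions on $A_0$ and $B$ are separate, $A_0$ is restricted to be unit
triangular, and all restrictions on $B$ are zeros.
\end{prop}

By \citet{CHKX06}, such a clique algorithm would solve 3-SAT in time
subexponential in the number of variables. It would thus refute the exponential
time hypothesis, or its randomized version if the algorithm is randomized.

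We now count the observationally equivalent points. Recall that $N=q(q-1)/2$.

\begin{prop}\label{prop:count}
Let $q\ge2$ and $b\ge1$.
\begin{enumerate}
\item[(i)] For every $n$, every $\Sigma$ of rank $q$ and all restrictions of
width $b$, the set $\cI$ has at most $2^q(4bq)^N$ isolated points.
\item[(ii)] For some $n\le q+bqN$, there are a matrix $\Sigma$ of rank $q$ and
restrictions of width $b$ such that $\cI$ is finite, has at least $2^q(bq/6)^N$
points, and \eqref{eq:R} holds at each of them. For $b=1$, exclusion
restrictions suffice.
\end{enumerate}
\end{prop}

\begin{rem}
Part (i) includes isolated points at which \eqref{eq:R} fails. If the
restrictions are invariant under sign changes, the factor $2^q$ is the size of a
sign class. For fixed $q$ and arbitrary affine restrictions, the maximal number
of isolated points has exact order $n^N$. To see this, take $b=n$ in (i). In
(ii), take $b=\lfloor(n-q)/(qN)\rfloor$ and add variables with known rows of
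$A_0$ and free rows of $B$.
\end{rem}

\begin{rem}
One might expect the bound of \citet{BK20} to carry over with $q$ in place of
$n$, giving $2^{q(q+1)/2}=2^q2^N$. Part (ii) shows that this is false for
$q>12$, even under exclusion restrictions.
\end{rem}

\subsubsection{Illustration}\label{sec:ill}

Let $n=4$ and $q=2$. Restrict $A_0$ to have the form
\[
A_0=\begin{pmatrix}1&0&0&0\\-\alpha&1&0&0\\-\beta&-\alpha&1&0\\0&-\beta&0&1\end{pmatrix},
\]
and let the first shock enter only the first equation. The restriction on
$\tilde B=\tilde APQ$ says that $PQ_1$ is proportional to
$\tilde A^{-1}e_1=(1,\tilde\alpha,\tilde\beta+\tilde\alpha^2,\tilde\alpha\tilde\beta)'$.
So the sign classes in $\cI$ correspond to the points $x$ of the column space of
$P$ with $x_1=1$ and $x_4=x_2x_3-x_2^3$.

Take $\alpha=\beta=0$ and $B=(e_1,\ e_2+\eta e_4)$. Then $x=(1,t,0,\eta t)'$,
and the condition becomes
\[
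t(t^2+\eta)=0 .
\]
The equations in \eqref{eq:R} are $K_{21}=\dot\alpha$, $\dot\beta=0$ and
$\eta K_{21}=0$, so \eqref{eq:R} holds if and only if $\eta\ne0$. There are
three cases.
\begin{itemize}
\item For $\eta>0$, \eqref{eq:R} holds and the point is globally identified up
to signs.
\item For $\eta<0$, \eqref{eq:R} holds, but $\cI$ consists of three sign
classes.
\item For $\eta=0$, \eqref{eq:R} fails, but the point is globally identified up
to signs.
\end{itemize}
For $\eta\ne0$ the cubic has simple roots. The first two cases therefore persist
under small changes of all free parameters.

\subsection{Exclusion Restrictions}\label{sec:excl}

In the illustration, global identifiability holds on one open set and fails on
another. Under exclusion restrictions this cannot happen with fewer than four
shocks.

We work in a slightly wider setting. The diagonal of $A_0$ equals one, the
$i$-th row of $A_0$ lies in a given linear space $\cS_i$, and $B_{ij}=0$ for
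$j\in Z_i$. Let $P=A_0^{-1}B$ and
\[
\cS_i(Q)=\{a\in\cS_i:\ aPQ_j=0\text{ for all }j\in Z_i\}.
\]
Call $Q\in O(q)$ \emph{feasible} if each $\cS_i(Q)$ contains a vector with
nonzero $i$-th entry, and $\dim\sum_{i\in J}\cS_i(Q)\ge|J|$ for every set $J$ of
equations. The matrix $M(I_q)$ has full column rank if and only if
\begin{equation}\tag{E}\label{eq:E}
\dim\cS_i(I_q)=1\quad\text{for }i=1,\dots,n .
\end{equation}

Suppose that $q\le3$ and that \eqref{eq:E} holds. Let $B_i$ be the $i$-th row of
$B$. Define $\cV_1,\dots,\cV_q$ as the largest subspaces of $\R^q$ that meet the
following requirements for all $i$ with $B_i\ne0$.
\begin{itemize}
\item If $\dim\cS_i=1$, then $B_i\cV_j=0$ for all $j\in Z_i$.
\item If $\dim\cS_i=|Z_i|=2$, which forces $q=3$, then
$\cV_j\subseteq\{P'a':a\in\cS_i\}$ for the unique $j\notin Z_i$.
\end{itemize}
We call the point $(A_0,B)$ \emph{recursive} if some $\cV_j$ is a line and, in
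case $q=3$, the space $\cV_k\cap e_j^\perp$ is a line for some $k\ne j$. We call
it \emph{cyclic} if $q=3$, all $\cV_j=w_j^\perp$ are planes, $\cV_2\ne\cV_3$,
and the quadratic form
\[
\chi(x)=(w_2'w_3)\,x'x-(w_2'x)(w_3'x)
\]
does not vanish identically on $\cV_1$. The recursive case corresponds to the
rank condition of \citet{RWZ10}. The cyclic case corresponds to their
three-variable example of local without global identification.

\begin{lem}\label{lem:three}
In this setting, let $q\le3$. Then $(A_0,B)$ is locally identified if and only
if \eqref{eq:E} holds and the point is recursive or cyclic. In the recursive
case, all rotations of points of $\cI$ lie in $\cD$. In the cyclic case, they
lie in $\cD\cup Q^*\cD$. Here $Q^*$ is the orthogonal matrix, unique up to
column signs, with $Q_j^*\in\cV_j$ for all $j$ and with first column
proportional to
\[
x^*=\chi(v)\,e_1-2\chi(e_1,v)\,v,\qquad v=e_1\times w_1,
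\]
where $\chi(\cdot,\cdot)$ is the symmetric bilinear form of $\chi$.
\end{lem}

\begin{prop}\label{prop:three}
\begin{enumerate}
\item[(i)] In the setting of this subsection, let $q\le3$. Then $(A_0,B)$ is
globally identified up to signs if and only if \eqref{eq:E} holds and either the
point is recursive, or it is cyclic and $Q^*$ is diagonal or not feasible.
\item[(ii)] For $q\le3$ and every pattern of exclusion restrictions, either
almost all or almost no values of the free parameters are globally identified up
to signs.
\item[(iii)] For every $q\ge4$, there is a pattern of exclusion restrictions
with $n=q+3$ such that global identifiability up to signs holds on one non-empty
open set of parameters and fails on another.
\end{enumerate}
\end{prop}

\begin{rem}
With two shocks and exclusion restrictions, local identifiability thus implies
global identifiability up to signs, for any $n$. With three shocks, it leaves at
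most two impact matrices up to signs. In both cases, checking (i) at one point
drawn from a density almost surely settles the question for almost all points.
\end{rem}

\subsection{Affine Restrictions on the System Parameters}\label{sec:system}

We now add restrictions $C_S\vecop(A_0,A_+)=c_S$ and write
$\theta=(A_0,A_+,B)$. Width refers to all restrictions together. Consider the
matrices $\tilde A$ for which some $\tilde A_+$ satisfies
\begin{equation}\label{eq:induced}
\tilde A_+\Gamma_p=\tilde A\gamma_p,\qquad C_S\vecop(\tilde A,\tilde A_+)=c_S .
\end{equation}
They form an affine space, whose equations can be found by Gaussian elimination.
Append these equations to \eqref{eq:restr}, and let $\cI^*$ be the resulting set
$\cI$. The Yule-Walker equations act row by row, so the width does not increase.
If the new restrictions are zeros in $A_+$, they only shrink the spaces $\cS_i$
of Section~\ref{sec:excl}. The linear uniqueness condition of
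\citet[Lemma~2]{FB21} takes the form
\begin{equation}\tag{S}\label{eq:S}
X\Gamma_p=0\ \text{ and }\ C_S\vecop(0,X)=0\quad\Longrightarrow\quad X=0 .
\end{equation}

\begin{prop}\label{prop:system}
Let $\theta$ be stable and satisfy all restrictions, which have width $b$.
\begin{enumerate}
\item[(i)] $\theta$ is locally identified if and only if \eqref{eq:S} holds and
$(A_0,B)$ is isolated in $\cI^*$.
\item[(ii)] For all $n$ and $p$, the set of stable restricted parameters that
are observationally equivalent to $\theta$ has at most $2^q(4bq)^N$ isolated
points.
\item[(iii)] If \eqref{eq:S} holds and $\cI^*$ is contained in the sign class of
$(A_0,B)$, then $\theta$ is globally identified up to the signs of the columns
of $B$. If $\Gamma_p$ is non-singular, the converse holds as well.
\end{enumerate}
\end{prop}

Proposition~\ref{prop:main} decides the conditions on $\cI^*$. We do not claim
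the converse in (iii) for singular $\Gamma_p$. In that case, another point of
$\cI^*$ may be excluded because its lag polynomial is unstable.

\section{Conclusion}

Global identifiability of the noise parameters of a singular AB-model can be
characterized at every parameter value and under arbitrary affine restrictions.
For a fixed number of shocks, the characterization can be checked in randomized
polynomial time. The maximal number of isolated equivalent points depends on the
number of shocks and on how many equations are linked by restrictions, but not
otherwise on the size of the system. Under exclusion restrictions and with at
most three shocks, explicit rank conditions suffice, and the answer is the same
at almost all parameter values. With four or more shocks, the answer can depend
on the region of the parameter space, so it should be checked at the parameter
value of interest.

\appendix

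\section{Proof of Lemma \ref{lem:elim}}

(a) Since $P$ has full column rank, an $n\times q$ matrix $\tilde P$ satisfies
$\tilde P\tilde P'=PP'$ if and only if $\tilde P=PQ$ with $Q\in O(q)$. Apply
this to $\tilde P=\tilde A^{-1}\tilde B$. Then $Q=P^+\tilde A^{-1}\tilde B$ is
unique and continuous. The identity
$\vecop(\tilde APQ)=((PQ)'\otimes I_n)\vecop\tilde A$ turns \eqref{eq:restr}
into $M(Q)\vecop\tilde A=c$.

(b) The condition $\sigma_\rho\ne0$ means $\rk M\ge\rho$, and $\tau_\rho=0$
means $\rk(M,c)\le\rho$. This proves the first claim. Now let $\rk M=\rho$, and
let $\lambda_1,\dots,\lambda_\rho$ be the nonzero eigenvalues of $M'M$. By the
Cauchy-Binet formula, $\sigma_k$ is their $k$-th elementary symmetric function.
With $H(\lambda)=\sum_{k=0}^{\rho-1}(-1)^k\sigma_{\rho-1-k}\lambda^k$, we have
\[
\prod_{i}(\lambda_i-\lambda)=\sigma_\rho-\lambda H(\lambda),
\]
so $H(\lambda_i)=\sigma_\rho/\lambda_i$. The columns of $M'$ lie in the range of
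$M'M$. Hence $H(M'M)M'=\sigma_\rho M^+$, and
\[
\vecop F_\rho/\sigma_\rho=M^+c+(I-M^+M)\vecop V .
\]
This is the general solution of the linear system. \qed

\section{Proof of Proposition \ref{prop:main}}

(i) and (ii). By Lemma~\ref{lem:elim}, the points of $\cI$ are exactly the pairs
$(\tilde A,\tilde APQ)$ with $\tilde A=F_\rho(Q,V)/\sigma_\rho(Q)$, where
$Q\in O(q)$ and $\tau_\rho(Q)=0\ne g_\rho(Q,V)$. This gives (i). If
$P=A_0^{-1}B$, such a pair lies in the sign class of $(A_0,B)$ if and only if
$\tilde A=A_0$ and $Q$ is diagonal. That is equivalent to $d_\rho(Q,V)=0$, which
gives (ii).

(iii) Suppose that $M(I_q)\vecop X=0$ with $X\ne0$. Then $(A_0+tX,B+tXP)\in\cI$
for small $t$, so the point is not isolated. Suppose instead that $M(I_q)$ has
full column rank. Then so does $M(Q)$ for $Q$ near $I_q$. For such $Q$, the
system is solvable if and only if $\tau_{n^2}(Q)=0$. Its unique solution
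$M(Q)^+c$ is continuous in $Q$, and so it defines an invertible matrix near
$A_0$. The rotation is continuous as well. It therefore maps a neighborhood of
$(A_0,B)$ in $\cI$ homeomorphically onto a neighborhood of $I_q$ in the zero set
of $\tau_{n^2}$ on $O(q)$.

(iv) If the condition in (ii) holds, it holds for each single $V$. If it fails,
fix $\rho$ and $Q$ at which it fails. Since $F_\rho$ is affine in $V$, the map
$V\mapsto g_\rho(Q,V)d_\rho(Q,V)$ is a nonzero polynomial of degree at most
$n+2$. Every $V$ outside its zero set reveals the failure. For (i), use $g_\rho$
alone.

(v) Draw the entries of $V$ independently and uniformly from $\{1,\dots,2n+4\}$.
A nonzero polynomial of degree at most $n+2$ vanishes at $V$ with probability at
most $1/2$ \citep{Sch80}. So an error can only consist in overlooking a point of
$\cI$, and this has probability at most $1/2$.

In (ii) and (iii), $P$ is rational. With $V$ fixed, $\tau_\rho$, $g_\rho$ and
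$d_\rho$ are rational polynomials in $q^2$ variables of degree $O(n^3)$. Their
values at an integer matrix can be computed in polynomial time, because
$\sigma_\rho$ and $\tau_\rho$ are, up to sign, coefficients of the
characteristic polynomials of $M'M$ and $(M,c)'(M,c)$. Interpolation on a grid
gives their coefficients in $L^{O(q^2)}$ steps.

We use Theorem~1.1 of \citet{Ren92}. Consider a first-order sentence over the
reals with a bounded number of quantifier blocks, of sizes $k_1,k_2,\dots$. If
it involves $s$ integer polynomials of degree at most $\delta$ with coefficients
of length at most $\ell$, then it can be decided with
$(s\delta)^{O(\prod_ik_i)}\ell^{O(1)}$ bit operations, given that its Boolean
structure can be evaluated in polynomial time. For (ii), we decide $n^2+1$
sentences, each with one block of size $q^2$. For (iii), we check a rank and
decide the sentence
\[
\exists\epsilon>0\ \ \forall Q:\quad
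\bigl(Q'Q=I_q,\ \tau_{n^2}(Q)=0,\ \|Q-I_q\|^2<\epsilon\bigr)\Rightarrow Q=I_q,
\]
whose blocks have sizes $1$ and $q^2$. Both take $L^{O(q^2)}$ steps.

In (i), a rational $P$ need not exist. Let $J$ index $q$ linearly independent
columns of $\Sigma$, and put $G=\Sigma_{\bullet J}$ and
$\Delta=\Sigma_{JJ}^{-1}$. Then $\Sigma=G\Delta G'$. The matrices $PQ$ with
$Q\in O(q)$ are exactly the matrices $GY$ with $Y\in\R^{q\times q}$ and
$YY'=\Delta$. Since $\tau_\rho$ and $g_\rho$ depend on $Q$ only through $PQ$,
the same argument applies with the variable $Y$. \qed

\section{Proof of Proposition \ref{prop:eth}}

We encode a polynomial system in $N$ variables by restrictions, and we plant one
known solution. \citet{DZBL24} use this general strategy for a different model.
Here the number of shocks must be only of order $\sqrt N$.

\emph{Step 1: Coordinates for the rotation.} Take $P=(I_q,0)'$ and restrict
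\[
\tilde A=\begin{pmatrix}I_q&0\\Y&I_{n-q}\end{pmatrix},\qquad\text{so that}\qquad
\tilde B=\begin{pmatrix}Q\\YQ\end{pmatrix}.
\]
Say that a row $y$ of $Y$ has \emph{type} $j$ if we impose $y_1=\dots=y_{j-1}=0$
and $yQ_k=0$ for all $k>j$. The latter are zero restrictions on $\tilde B$.

Let the first $q-1$ rows of $Y$ be $x^1,\dots,x^{q-1}$, where $x^j$ has type $j$
and $x^j_j=1$. Write $\xi_{jk}=x^j_k$, $k>j$, for their $N$ free entries. These
rows are linearly independent. Their restrictions therefore say exactly that
$x^1,\dots,x^j$ span the same space as $Q_1',\dots,Q_j'$, for every $j$. So
every $\xi\in\R^N$ is possible, and $\xi$ determines $Q$ up to column signs.

Any further row $y$ of type $j$ lies in the span of $x^1,\dots,x^j$ and has
$j-1$ leading zeros. Hence $y=y_jx^j$. Conversely, every multiple of $x^j$
satisfies the restrictions of type $j$.

\emph{Step 2: Polynomials.} Take a finite set of monomials in $\xi$ that is
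closed under taking divisors. Put $[1]=1$. For each non-constant monomial $\mu$
in the set, fix a factorization $\mu=\xi_{jk}\bar\mu$. Add a row $y^\mu$ of type
$j$, impose $y^\mu_j=[\bar\mu]$, and write $[\mu]$ for the entry $y^\mu_k$. By
Step~1 and induction on the degree, $[\mu]=\mu(\xi)$. A polynomial equation in
these monomials is thus an affine restriction on $\tilde A$. After imposing a
system of such equations, the sign classes in $\cI$ correspond bijectively to
its real solutions.

\emph{Step 3: Cliques.} Let the graph have vertices $1,\dots,h$, and let
$\kappa\ge2$. Choose $q$ minimal with $N\ge\kappa$, so that $q^2=O(\kappa)$.
Relabel the coordinates as $\xi_1,\dots,\xi_N$. Let $\pi(t)=\prod_{v=0}^h(t-v)$.
Let $\psi$ be the polynomial of degree at most $h$ in each of two variables
that, on $\{0,\dots,h\}^2$, equals zero at $(0,0)$ and at pairs of adjacent
vertices, and equals one elsewhere. Impose
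\[
\pi(\xi_s)=0\ \ (s\le\kappa),\qquad
\psi(\xi_s,\xi_t)=0\ \ (s<t\le\kappa),\qquad
\xi_s=0\ \ (s>\kappa).
\]
The solutions are $\xi=0$ and the ordered cliques of size $\kappa$. Let
$(A_0,B)$ be the point with $\xi=0$ and $Q=I_q$. It is globally identified up to
signs if and only if there is no such clique. We need $O(\kappa^2h^2)$
monomials, so the instance can be built in polynomial time and has length
$L=(\kappa h)^{O(1)}$. A running time $f(q)L^{o(q^2)}$ is then of the form
$\tilde f(\kappa)h^{o(\kappa)}$.

\emph{Step 4: The rank condition.} Let $(X,K)$ solve the equations in
\eqref{eq:R}, and mark the entries of $X$ by dots. At our point, $x^j=e_j'$ and
$y^\mu=\bar\mu(0)e_j'$. The zero restrictions on $B$ give, for all $k>j$,
\[
\dot\xi_{jk}=-K_{jk},\qquad \dot y^\mu_k=\bar\mu(0)\,\dot\xi_{jk}.
\]
So the variation of $[\mu]$ is $\dot\xi_{jk}$ if $\mu=\xi_{jk}$, and it is zero
if $\deg\mu\ge2$. Since $\pi$ has a simple root at zero, the restrictions of
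Step~3 give $\dot\xi=0$. Hence $K=0$, and $\dot y^\mu_k=0$ for all $k>j$.
Finally, $\dot y^\mu_j$ is the variation of $[\bar\mu]$, which vanishes. Thus
$X=0$. \qed

\section{Proof of Proposition \ref{prop:count}}

\subsection*{Upper bound}

Consider a group $\beta$ of $n_\beta\le b$ equations, and let $\tilde A_\beta$
be the corresponding rows of $\tilde A$. The system of Lemma~\ref{lem:elim}
splits into the systems
\[
M_\beta(Q)\vecop\tilde A_\beta=c_\beta,\qquad
M_\beta(Q)=C_{1\beta}+C_{2\beta}\bigl((PQ)'\otimes I_{n_\beta}\bigr).
\]
The second term of $M_\beta(Q)$ is linear in $Q$. It has rank at most $bq$ for
every real matrix $Q$, because $C_{2\beta}$ has $qn_\beta$ columns. The degree
of $\det(U_0+tU_1)$ in $t$ is at most $\rk U_1$. Therefore every minor of
$(M_\beta(Q),c_\beta)$ has degree at most $bq$ in $Q$, whatever its order. Let
$f$ be the sum, over all groups, of the squared minors of order $nn_\beta+1$ of
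these matrices. Then $f\ge0$ and $\deg f\le2bq$.

Take an isolated point of $\cI$ with rotation $Q^0$. As in the proof of
Proposition~\ref{prop:main}(iii), every $M_\beta(Q^0)$ has full column rank, and
$Q^0$ is an isolated zero of $f$ on $O(q)$. By the full column rank, $Q^0$
determines the point. It remains to bound the number of isolated zeros of $f$.
We use a critical point argument in the manner of \citet{Mil64}.

Take finitely many isolated zeros. Surround them by disjoint closed balls in
$O(q)$ on whose boundaries $f$ is positive. For almost every linear form $\ell$,
the function $\tilde f=f+\ell$ has only non-degenerate critical points on $O(q)$
\citep[Section~1.7]{GP74}. If $\ell$ is small, $\tilde f$ has an interior
minimum in each ball. The critical points are the solutions of
\[
Q'Q=I_q,\qquad Q'\nabla\tilde f(Q)-\nabla\tilde f(Q)'Q=0 .
\]
These are $q+N$ quadratic equations and $N$ equations of degree at most $2bq$,
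in $q^2=q+2N$ unknowns. The first group defines $O(q)$ with a Jacobian of full
rank. The second group lists the derivatives of $\tilde f$ along a basis of
tangent vector fields. A non-degenerate critical point is therefore a
non-singular solution. By B\'ezout's theorem, there are at most
$2^{q+N}(2bq)^N=2^q(4bq)^N$ of them.

\subsection*{Lower bound}

\emph{Step 1: A real Schubert problem.} Consider the $N$-dimensional manifold of
complete flags $E_1\subset\dots\subset E_{q-1}$ in $\mathbb{C}^q$. Let
$\omega_k$ be the class of the Schubert hypersurface
$\{E_k\cap\mathcal{L}\ne0\}$, where $\mathcal{L}$ has codimension $k$. We use
Corollary~2.2 of \citet{Sot00}: for any $k_1,\dots,k_N\in\{1,\dots,q-1\}$, there
are real subspaces $\mathcal{L}_s$ of codimension $k_s$ such that the $N$
hypersurfaces $\{E_{k_s}\cap\mathcal{L}_s\ne0\}$ meet transversally and only in
real points. The number of these points is the intersection number
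$\nu=\omega_{k_1}\cdots\omega_{k_N}$.

The sum of these numbers over all $(q-1)^N$ sequences is
$(\omega_1+\dots+\omega_{q-1})^N$, which equals $N!$. Indeed, by the Borel-Weil
theorem and Weyl's dimension formula, the $t$-th power of the ample line bundle
with class $\sum_k\omega_k$ has a space of sections of dimension $(t+1)^N$. So
we can choose the sequence such that
\[
\nu\ge\frac{N!}{(q-1)^N}\ge\Bigl(\frac{N}{\mathrm{e}(q-1)}\Bigr)^N
=\Bigl(\frac{q}{2\mathrm{e}}\Bigr)^N\ge\Bigl(\frac q6\Bigr)^N .
\]
Write $\mathcal{L}_s=\ker W_s$ with $W_s\in\R^{k_s\times q}$. Mapping $Q$ to the
spans of its leading columns makes $O(q)$ a $2^q$-fold cover of the real flags.
Thus the equations $\det(W_sQ_{[k_s]})=0$, $s=1,\dots,N$, have exactly $2^q\nu$
solutions in $O(q)$. At each solution their differentials are linearly
independent.

\emph{Step 2: Perturbed copies.} For each $s$, choose matrices
$W_{s1},\dots,W_{sb}$ close to $W_s$, and put
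$\varphi_{sl}(Q)=\det(W_{sl}Q_{[k_s]})$. By compactness and the implicit
function theorem, each of the $b^N$ systems
\[
\varphi_{1l_1}=\dots=\varphi_{Nl_N}=0
\]
has exactly $2^q\nu$ solutions, again with independent differentials. For fixed
$Q$, $\varphi_{sl}(Q)$ is a nonzero polynomial in $W_{sl}$. So for almost every
choice of the matrices, no solution of one system is a zero of any
$\varphi_{sl}$ outside that system. We obtain a set $\mathcal{T}$ of $2^q\nu b^N$
distinct matrices. For each $Q\in\mathcal{T}$ and each $s$, exactly one index
$l$ is \emph{active}, meaning that $\varphi_{sl}(Q)=0$.

For an active index, $W_{sl}Q_{[k_s]}$ has corank one, since otherwise the
differential of its determinant would vanish. Multiply each $W_{sl}$ from the
left by a generic invertible matrix. This leaves $\mathcal{T}$ unchanged and
ensures that the finitely many left null vectors concerned have a nonzero first
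entry.

\emph{Step 3: The model.} Let $P$ consist of $I_q$ followed by one block for
each pair $(s,l)$. This block consists of $W_{sl}$ and a zero row. Then
$n=q+b\sum_s(k_s+1)\le q+bqN$. Put $\Sigma=PP'$.

Restrict $\tilde A$ to equal the identity matrix, except that the last equation
of block $(s,l)$ has a free row vector $u_{sl}$ of coefficients on the other
$k_s$ variables of the block. Exclude the first $k_s$ shocks from this equation.
Finally, for each $s$, require the first entries of $u_{s1},\dots,u_{sb}$ to sum
to one. These restrictions have width $b$, and $\tilde A$ is unit triangular.

For a given $Q$, the zero restrictions on $\tilde B$ read
$u_{sl}W_{sl}Q_{[k_s]}=0$. Because of the sum restriction, they can hold only if
$Q\in\mathcal{T}$. For $Q\in\mathcal{T}$ they have exactly one solution: $u_{sl}$
is the left null vector with first entry one if $l$ is active, and it is zero
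otherwise. Hence $|\cI|=2^q\nu b^N\ge2^q(bq/6)^N$.

\emph{Step 4: The rank condition.} At the point with rotation $Q$, the equations
in \eqref{eq:R} are
\[
\dot u_{sl}W_{sl}Q_{[k_s]}+u_{sl}W_{sl}(QK)_{[k_s]}=0,
\]
together with the condition that, for each $s$, the first entries of the
$\dot u_{sl}$ sum to zero. For inactive $l$, this gives $\dot u_{sl}=0$. For
active $l$, multiply by a right null vector $z$ of $W_{sl}Q_{[k_s]}$ to get
$u_{sl}W_{sl}(QK)_{[k_s]}z=0$. The adjugate of $W_{sl}Q_{[k_s]}$ is a nonzero
multiple of $zu_{sl}$. So the derivative of $\varphi_{sl}$ in the direction $QK$
vanishes. These $N$ differentials are independent, and hence $K=0$. Then
$\dot u_{sl}$ is a multiple of $u_{sl}$ with first entry zero, so it vanishes.

For $b=1$, delete the zero row from each block. Use $u_{s1}$, whose first entry
is one, as the coefficients of the first equation of the block, and exclude the
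first $k_s$ shocks from that equation. The conditions on $(u_{s1},Q)$ are
unchanged, and all restrictions are now exclusion restrictions. \qed

\section{Proof of Lemma \ref{lem:three}}

A matrix $Q\in O(q)$ is the rotation of a point of $\cI$ if and only if some
invertible matrix with nonzero diagonal has its $i$-th row in $\cS_i(Q)$ for all
$i$. Indeed, the rows can then be rescaled to have unit diagonal. By
\citet{Rad42}, linearly independent rows can be chosen from given subspaces if
and only if any $k$ of the subspaces span at least $k$ dimensions. Invertibility
and a nonzero diagonal are expressed by the non-vanishing of polynomials on
$\prod_i\cS_i(Q)$, so they can be achieved together if each can be achieved.
Thus the rotations of points of $\cI$ are exactly the feasible matrices.

Condition \eqref{eq:E} is necessary for local identifiability by
Proposition~\ref{prop:main}(iii). Assume it from now on, and put
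$\cQ=\{Q\in O(q):\cS_i(Q)\ne0\text{ for all }i\}$. Every feasible matrix lies in
$\cQ$. Conversely, as $Q\in\cQ$ tends to $I_q$, the unit vectors of $\cS_i(Q)$
can accumulate only at multiples of the $i$-th row of $A_0$. So every $Q\in\cQ$
near $I_q$ is feasible and gives a point of $\cI$ near $(A_0,B)$. Consequently,
$(A_0,B)$ is locally identified if and only if $I_q$ is isolated in $\cQ$.

\emph{Step 1: Description of $\cQ$.} If $B_i=0$, the $i$-th row of $A_0$ lies in
$\cS_i(Q)$ for every $Q$. If $\dim\cS_i>|Z_i|$, then $\cS_i(Q)\ne0$ for every
$Q$ as well. In the remaining case, $B_i\ne0$ and
$\dim\cS_i\le|Z_i|\le q-1\le2$. The map $a\mapsto aP$ is then injective on
$\cS_i$, because its kernel lies in the line $\cS_i(I_q)$, on which it is
nonzero. If $\dim\cS_i=1$, then $\cS_i(Q)\ne0$ means that $B_iQ_j=0$ for all
$j\in Z_i$. If $\dim\cS_i=2$, it means that $Q_j'\in\cS_iP$ for the unique
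$j\notin Z_i$. Therefore
\[
\cQ=\{Q\in O(q):\ Q_j\in\cV_j\text{ for all }j\},
\]
and in particular $e_j\in\cV_j$.

\emph{Step 2: The case $q=2$, or some $\cV_j$ is a line.} For $q=2$, either the
point is recursive and $\cQ=\cD$, or $\cQ=O(2)$. Let $q=3$ and let $\cV_j$ be a
line. Then $Q_j=\pm e_j$, and the other columns lie in $\cV_k\cap e_j^\perp$. If
one of these two spaces is a line, the point is recursive and $\cQ=\cD$.
Otherwise $\cQ$ contains all rotations about $e_j$, and $I_3$ is not isolated.

\emph{Step 3: The case $q=3$ and $\dim\cV_j\ge2$ for all $j$.} Write
$\cV_j=w_j^\perp$, allowing $w_j=0$. If some $w_j$ vanishes, relabel so that
$w_3=0$. For a unit vector $x\in\cV_1$, let $\bar w_2$ and $\bar w_3$ be the
projections of $w_2$ and $w_3$ on the plane $x^\perp$. Then
$\chi(x)=\bar w_2'\bar w_3$.

A matrix $Q\in\cQ$ with $Q_1=x$ is given by an orthonormal basis $Q_2,Q_3$ of
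$x^\perp$ with $Q_2\perp\bar w_2$ and $Q_3\perp\bar w_3$. Such a basis exists if
and only if $\chi(x)=0$. Unless $\bar w_2=\bar w_3=0$, it is unique up to signs
and can locally be chosen continuously in $x$. In particular, $\chi(e_1)=0$.

Suppose that $\chi$ vanishes on $\cV_1$, as it does if $w_3=0$. If both
projections vanish at $x=e_1$, then $\cQ$ contains all rotations about $e_1$.
Otherwise, moving $x$ in $\cV_1$ gives a curve in $\cQ$ through $I_3$. In both
cases $I_3$ is not isolated. If $\cV_2=\cV_3$ is a plane, it equals $e_1^\perp$,
and $\cQ$ again contains all rotations about $e_1$.

Only the cyclic case remains. There $w_2$ and $w_3$ are linearly independent, so
the projections never vanish together. The vectors $e_1$ and $v$ form a basis of
$\cV_1$, and
\[
\chi(se_1+tv)=t\bigl(2\chi(e_1,v)s+\chi(v)t\bigr)
\]
is not identically zero. So $x^*\ne0$, and the zeros of $\chi$ in $\cV_1$ are
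the multiples of $e_1$ and of $x^*$. Hence $\cQ=\cD\cup Q^*\cD$, which is
finite. \qed

\section{Proof of Proposition \ref{prop:three}}

(i) A sign class is finite, so global identifiability up to signs implies local
identifiability. By Lemma~\ref{lem:three}, we may thus assume that \eqref{eq:E}
holds and that the point is recursive or cyclic. The spaces $\cS_i(Q)$ do not
depend on the column signs of $Q$. By \eqref{eq:E}, the only point of $\cI$ with
rotation $D\in\cD$ is $(A_0,BD)$. By Lemma~\ref{lem:three}, a point outside the
sign class therefore exists if and only if the point is cyclic and $Q^*$ is
feasible and not diagonal.

(ii) The spaces $\cS_i(Q^*)$, and whether $Q^*$ is diagonal, depend only on the
lines spanned by the columns of $Q^*$. The first line is spanned by $x^*$. One
of the vectors $w_2\times x^*$ and $w_3\times x^*$ is nonzero and spans the
second or the third line, respectively. A further cross product gives the
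remaining line. No normalization of these vectors or of the $w_j$ is needed.

The criterion in (i) can thus be evaluated from the free parameters by finitely
many rational operations and tests for equality with zero. Follow the branch of
this computation in which a rational function is declared zero exactly when it
vanishes identically. All parameter values outside finitely many proper
algebraic sets follow this branch, and so they receive the same answer.

(iii) Let $q=4$ and $n=7$. Let $A_0$ be the identity matrix, except for a free
entry $\alpha$ in position $(7,6)$. Exclude shock~1 from equations 1 and~2,
shock~2 from equations 3 and~4, shock~3 from equation~5, and shocks 1 and~3 from
equation~7. For $\eta\in\{0,2\}$, consider the point
\[
\alpha=0,\qquad P=B=\begin{pmatrix}
0&0&1&0\\0&1&0&-1\\0&0&0&1\\1&0&-1&0\\0&0&0&1\\ \eta&0&1&0\\0&0&0&1
\end{pmatrix}.
\]
The restrictions on the first five equations hold if and only if, for some
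$(s,t)$ on the unit circle,
\[
Q_1\propto(s,t,0,t)',\qquad Q_2\propto(-t,s,-t,0)',\qquad
Q_3\propto(-t^2,st,s^2+t^2,0)'.
\]
Here $Q_1$ ranges over a plane. For every $(s,t)$, each of $Q_2,Q_3,Q_4$ is
determined up to sign by three linearly independent orthogonality conditions.

Let $P_6$ and $P_7$ be the last two rows of $P$. Equation~7 requires
$(P_7+\tilde\alpha P_6)Q_j=0$ for $j=1,3$. With the representatives above, this
forces
\[
\det\begin{pmatrix}P_7Q_1&P_7Q_3\\P_6Q_1&P_6Q_3\end{pmatrix}
=\det\begin{pmatrix}t&0\\ \eta s&s^2+(1-\eta)t^2\end{pmatrix}
=t\bigl(s^2+(1-\eta)t^2\bigr)=0 .
\]
Up to the sign of $(s,t)$, this equation has one real root if $\eta=0$ and three
if $\eta=2$. All roots are simple. At each of them the second row of the matrix
is nonzero, so there is exactly one $\tilde\alpha$. Hence $\cI$ consists of one
sign class if $\eta=0$ and of three if $\eta=2$.

Now perturb all free parameters slightly. The circle is compact, so the
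orthogonality conditions remain independent along it. The vectors $Q_j$ and the
determinant depend smoothly on $(s,t)$ and on the parameters. The number of
roots is therefore unchanged, and the second row remains nonzero at each root.
This gives the two open sets.

For $q>4$, exclude shocks $5,\dots,q$ from the seven equations. For each $j>4$,
add an equation that contains only a new variable and shock~$j$, with a nonzero
loading. It forces $Q_j=\pm e_j$, which reduces the problem to the case $q=4$.
\qed

\section{Proof of Proposition \ref{prop:system}}

Let $\mathcal{E}$ be the set of stable restricted parameters that are
observationally equivalent to $\theta$. By \eqref{eq:yw}, it consists of the
stable triples $(\tilde A,\tilde A_+,\tilde B)$ that satisfy \eqref{eq:induced}
and $(\tilde A,\tilde B)\in\cI^*$. Stability is an open condition.

Suppose that \eqref{eq:S} fails for some $X\ne0$. Adding a small multiple of $X$
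to $\tilde A_+$ keeps any point of $\mathcal{E}$ in $\mathcal{E}$. So
$\mathcal{E}$ has no isolated points, and (i) and (ii) hold in this case.

Suppose that \eqref{eq:S} holds. Then \eqref{eq:induced} determines $\tilde A_+$
as an affine function of $\tilde A$. The projection to $(\tilde A,\tilde B)$ is
therefore a homeomorphism from $\mathcal{E}$ onto a relatively open subset of
$\cI^*$. This proves (i), and (ii) follows from
Proposition~\ref{prop:count}(i). If $\tilde A=A_0$, then $\tilde A_+=A_+$, which
proves the first claim in (iii).

Finally, let $\Gamma_p$ be non-singular. Then \eqref{eq:S} holds, and
\eqref{eq:induced} gives $\tilde A^{-1}\tilde A_+=A_0^{-1}A_+$. Every point of
$\cI^*$ thus yields a stable triple. The projection maps $\mathcal{E}$ onto
$\cI^*$, and the converse in (iii) follows. \qed

\end{document}
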